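# Sharp error bounds for the dual norm iteration with $L^1$ fidelity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case accuracy of the Bregman iteration of Jung, Resmerita and Vese is determined for its Laplace noise version, which combines an $L^1$ fidelity term with the square of the $BV$ norm. The iteration starts from zero, its steps are solved exactly, and the true image satisfies the standard source condition. Under this condition, one variational step with a suitable parameter has Bregman error $O(\delta)$, where $\delta$ bounds the $L^1$ norm of the noise. We show that iterating with a larger constant parameter gives the worst-case order $\sqrt\delta$. The discrepancy principle attains this order, and no stopping rule improves it. The lower bound uses one-dimensional images and smooth positive space-variant blurs depending on $\delta$, and it holds for every choice of subgradients. For periodic convolutions we obtain $\delta^{1/2+o(1)}$, for one admissible choice of subgradients. We also treat varying parameters. If the parameter is divided by $q$ at each step, then the linear rate, and finite termination for exact data, are guaranteed if and only if $q>2$. The sharp order is found for all $1\le q\le2$.

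**Key words:** Bregman iteration, $L^1$ fidelity, lower bound, source condition, exact penalization, image deblurring, bounded variation.

## 1 Introduction

Bregman iteration replaces one regularized problem by a sequence of strongly regularized ones, together with a stopping rule. For quadratic fidelity terms, this preserves the standard convergence rate. Our purpose is to show that for the $L^1$ fidelity term it can halve the exponent.

Osher et al. [11] introduced the iteration for total variation restoration with quadratic fidelity. Under a source condition, the Bregman error is $O(\delta)$ at noise level $\delta$. This was proved by Burger, Resmerita and He [3] for a priori stopping, and by Frick, Lorenz and Resmerita [4] for the discrepancy principle. Sprung and Hohage [14] obtained higher order rates for a fixed number of steps, when the fidelity is a power greater than one of a norm.

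He, Burger and Osher [7] treated $L^1$ denoising by halving the parameter at each step. Jung, Resmerita and Vese [9], building on Iusem and Resmerita [8], used the square of the $BV$ norm and could keep the parameter constant. For the $L^1$ fidelity, their analysis gives a residual $O(1/k)$ for exact data, a stopping index $O(1/\delta)$, and subsequential weak\* convergence. Their experiments favor the iteration over the one-step model.

The one-step model, however, is an exact penalization. Under the source condition, a fixed small parameter recovers a minimal norm solution from exact data and gives the error $O(\delta)$ for noisy data; see Burger and Osher [2] and Benning and Burger [1]. It is natural to ask whether the results of [9] can be strengthened to give finite termination and the same rate.

A related question arises in optimization. For exact data, the dual of the iteration minimizes a convex function over successive balls of $L^\infty$. With Euclidean balls of constant radius, this "broximal" method terminates finitely [5], [13]. For general norms, Gruntkowska and Richtárik [6] prove a contraction estimate involving the current distance to a minimizer, and show that this distance may increase. Our upper bound uses their type of estimate. The main work is to construct deblurring problems in which the distance grows at nearly the largest possible speed, and to turn this growth into an error in the image. Counterexamples for a different iteration, the hierarchical decomposition, are given in [12].

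In Section 2 we recall the algorithm. In Section 3 we prove upper bounds under the source condition. Section 4.2 gives lower bounds of the same form in $BV(0,1)$, for space-variant blurs. In the noisy examples, whose operator depends on $\delta$, every iterate has relative $L^1$ error at least $1/5$, while the one-step model has $L^1$ error at most $\delta$. Section 4.3 gives a weaker statement for convolutions. Section 5 derives the sharp rates and a necessary and sufficient condition on the parameters for finite termination.

## 2 Preliminaries

Let $X,Y$ be real Banach spaces, let $K:X\to Y$ be linear and bounded, and let $f\in Y$. Put
$$h(u)=\tfrac12\|u\|^2,\qquad g(u)=\|Ku-f\|,$$
and denote the subdifferential of the norm of $Y$ by
$$\operatorname{Sign}(r)=\{s\in Y^*:\ \|s\|\le1,\ \langle s,r\rangle=\|r\|\}.$$
For $Y=L^1$, its elements satisfy $|s|\le1$, with $s=\operatorname{sign}r$ almost everywhere on $\{r\ne0\}$.

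We write $t_k=1/\lambda_{k-1}$, where $\lambda_k$ are the regularization parameters of [9]. As there, they are bounded above, so $t_*:=\inf_kt_k>0$. Set $T_0=0$ and $T_k=t_1+\dots+t_k$.

**Algorithm 2.1.** Let $u_0=0$, $v_0=0$, $\xi_0=0$. For $k\ge1$, determine $u_k$ and $s_k$ such that
$$s_k\in\operatorname{Sign}(f-Ku_k),\qquad v_k=v_{k-1}+t_ks_k,\qquad \xi_k:=K^*v_k\in\partial h(u_k).\tag{1}$$

These are the optimality conditions for minimizing $t_kg(u)+h(u)-\langle\xi_{k-1},u\rangle$. A sequence satisfying (1) is called a *run*. The method of [9] also allows errors $\varepsilon_k$. A run is admissible for all such tolerances, so our lower bounds limit what can be proved for that method too.

Multiplying $f$, $t_k$, $u_k$ and $v_k$ by the same positive number maps runs to runs. We call this *rescaling*.

**Lemma 2.2.** *Suppose that $(u,s)$ and $(u',s')$ both solve step $k$ from the same $\xi_{k-1}$, and let $\xi=\xi_{k-1}+t_kK^*s$. Then $\xi\in\partial h(u')$ and $s\in\operatorname{Sign}(f-Ku')$.*

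*Proof:* Define $\xi'$ analogously, and let $r=f-Ku$, $r'=f-Ku'$. Then
$$\langle\xi-\xi',u-u'\rangle+t_k\langle s-s',r-r'\rangle=0.$$
The first pairing is a sum of two Bregman distances of $h$. The second is a sum of two Bregman distances of the norm of $Y$. All four must vanish, which gives the assertion. □

For images we take $\Omega=(0,1)$, $Y=L^1(\Omega)$ and $X=BV(\Omega)$, with $\|u\|=\|u\|_1+|Du|(\Omega)$.

**Lemma 2.3.** *Let $\rho>0$, let $p\in C[0,1]$ satisfy $|p|\le\rho$, and let*
$$\langle\xi,u\rangle=\rho\int_\Omega u\,dx+\int_\Omega p\,dDu.\tag{2}$$
*Then $\xi\in\partial h(u)$ if and only if $u\ge0$, $\|u\|=\rho$ and $\int p\,dDu=\rho|Du|(\Omega)$. In that case, every nonnegative nondecreasing $\tilde u\in X$ satisfies*
$$h(\tilde u)-h(u)-\langle\xi,\tilde u-u\rangle=\tfrac12(\|\tilde u\|-\rho)^2+\int_\Omega(\rho-p)\,dD\tilde u.\tag{3}$$

*Proof:* The norm of $\xi$ is $\rho$, attained at the constant $1$. Hence $\xi\in\partial h(u)$ means that $\|u\|=\rho$ and $\langle\xi,u\rangle=\rho\|u\|$. Both claims follow by substitution. □

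## 3 Error estimates for ill-posed operator equations

We will work under the following

**Assumptions (S$_R$)**

- $Ku^\dagger=y$ and $\|f-y\|\le\delta$.
- There is $v^\dagger\in Y^*$ with $K^*v^\dagger\in\partial h(u^\dagger)$ and $\|v^\dagger\|\le R$, where $R>0$.

The second item is the standard source condition. Errors are measured by the two Bregman distances
$$E(u)=h(u)-h(u^\dagger)-\langle v^\dagger,Ku-y\rangle,\qquad D_k=h(u^\dagger)-h(u_k)-\langle\xi_k,u^\dagger-u_k\rangle .$$

For comparison, let $\hat u$ minimize the one-step functional $tg+h$ with $t\ge R$. Comparing with $u^\dagger$ gives the known estimate (see [1], [2])
$$E(\hat u)\le t\delta-tg(\hat u)+R(g(\hat u)+\delta)\le(t+R)\delta.\tag{4}$$

The iteration is governed by the quantities
$$L_k=R+T_k,\qquad \Pi_k=\prod_{j=1}^k\Big(1-\frac{t_j}{L_{j-1}}\Big)_+,\qquad \omega(\delta)=\min_{k\ge0}\,(\Pi_k+\delta L_k).\tag{5}$$

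**A posteriori strategy.** For $\delta>0$ and $\tau>1$, let $k_*$ be the first $k\ge1$ with $g(u_k)\le\tau\delta$.

**Proposition 3.1.** *Under (S$_R$), every run has the following properties.*

*i) If $\delta=0$, then $D_k\le h(u^\dagger)\Pi_k$. If also $t_m\ge L_{m-1}$ for some $m$, then $u_k$ is a minimal norm solution of $Ku=y$ for all $k>m$.*

*ii) If $\delta>0$ and $\Lambda:=\sup_kL_k/L_{k-1}<\infty$, then $k_*$ is finite and*
$$E(u_{k_*})+D_{k_*}\le(\tau+1)\delta L_{k_*}\le C\omega(\delta),$$
*where $C$ depends only on $\tau$, $\Lambda$ and an upper bound for $\|u^\dagger\|$.*

*Proof:* The function $\Phi(v)=h^*(K^*v)-\langle v,y\rangle+h(u^\dagger)$ is convex and nonnegative. It satisfies $\Phi(v^\dagger)=0$ and $\Phi(v_k)=D_k$, and $Ku_k-y$ is a subgradient at $v_k$. Thus, for $\|s\|\le1$,
$$D_k\le\Phi(v_{k-1}+t_ks)-t_k(1-\|s\|)g(u_k)+t_k(1+\|s\|)\delta .$$
Taking $s=0$ gives
$$D_k\le D_{k-1}-t_k(g(u_k)-\delta).\tag{6}$$
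Since $\|v^\dagger-v_{k-1}\|\le L_{k-1}$, we may also take $t_ks=\theta(v^\dagger-v_{k-1})$ with $\theta=\min\{1,t_k/L_{k-1}\}$. Convexity yields $D_k\le(1-\theta)D_{k-1}+2t_k\delta$, and therefore
$$D_k\le h(u^\dagger)\Pi_k+2\delta T_k.\tag{7}$$

If $\delta=0$ and $\Pi_m=0$, then (6) and (7) give $Ku_k=y$ for $k>m$. Such a solution has minimal norm because $K^*v_k\in\partial h(u_k)$. This proves i).

Let $\delta>0$. For $m\le k<k_*$, summing (6) gives $(\tau-1)\delta(L_k-L_m)\le D_m$. Hence $k_*$ is finite, and for every $m\ge0$,
$$\delta L_{k_*-1}\le\delta L_m+\frac{h(u^\dagger)\Pi_m+2\delta L_m}{\tau-1}.$$
Minimize over $m$ and use $L_{k_*}\le\Lambda L_{k_*-1}$. Finally,
$$E(u_k)+D_k=\langle v_k-v^\dagger,Ku_k-y\rangle\le L_k(g(u_k)+\delta).\qquad\square$$

## 4 Lower bounds for image deblurring

The examples rest on one feature of the $L^1$ fidelity: wherever the residual is nonzero, $v_k$ changes by the full amount $t_k$, however small the residual is. While the algorithm corrects one measurement, a tiny residual can push the multipliers of all weaker measurements in the wrong direction. These must then be corrected in turn. Activating coordinates one after another is familiar from oracle lower bounds [10]. Here the order has to be produced by exact minimization.

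Throughout this section we assume that
$$t_k<L_{k-1}\quad\text{for all }k\ge1,\tag{8}$$
that is, $\Pi_k>0$ for all $k$.

### 4.1 Choice of the weights

We group the steps into blocks, and use one measurement per block. Put $k_0=0$ and $\ell_i=L_{k_i}$. Let $k_i$ be the largest $k>k_{i-1}$ with
$$L_k\le(1+\tfrac12i^{-2/3})\,\ell_{i-1},$$
or $k_i=k_{i-1}+1$ if there is no such $k$. *Block $i$* consists of the indices $k_{i-1}<k\le k_i$. Define
$$\vartheta_i=\frac{\ell_i-\ell_{i-1}}{\ell_{i-1}}\in(0,1),\qquad P_i=\prod_{j=1}^i(1-\vartheta_j).$$

**Lemma 4.1.** *We have $\ell_i\ge R\exp((i^{1/3}-1)/2)$, and $P_i\ge\Pi_k/15$ for $k$ in block $i$.*

*Proof:* By construction, $\ell_{j+1}>(1+\frac12j^{-2/3})\ell_{j-1}$. Multiplying over $j<i$ gives
$$2\log(\ell_i/R)\ge\tfrac13\sum_{j<i}j^{-2/3}\ge i^{1/3}-1.$$

A block with one step contributes the same factor to $P$ and to $\Pi$. For a longer block $j$, we have $\vartheta:=\vartheta_j\le\frac12j^{-2/3}$, and the sum of $t_k/L_{k-1}$ over the block lies in $[\vartheta-\vartheta^2,\vartheta]$. Its contribution to $\Pi$ therefore lies in $[\frac12,e^{-\vartheta+\vartheta^2}]$, whereas $1-\vartheta\ge e^{-\vartheta-\vartheta^2}$. Since $\sum j^{-4/3}\le4$, we obtain $P_i\ge e^{-2}\Pi_{k_i}\ge\frac12e^{-2}\Pi_k$. □

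For $\eta>0$, define the strictly decreasing weights
$$a_j=\eta P_{j-1}/\ell_{j-1},\qquad j\ge1.$$
By Lemma 4.1, they decay faster than any power of $j$.

Set $m_0=\eta$ and $m_k=m_{k-1}-t_ka_i$ for $k$ in block $i$. By induction, $m_{k_i}=\eta P_i=a_{i+1}\ell_i$. Finally, set $z_{0,j}=R$ and, for $k$ in block $i$,
$$z_{k,j}=\begin{cases}m_k/a_j,&j\le i,\\ L_k,&j>i.\end{cases}$$
These definitions give, for $k$ in block $i$,
$$0<a_jz_{k,j}\le m_k,\qquad \eta P_i\le m_k\le\eta,\qquad z_{k,j}-z_{k-1,j}=\begin{cases}-t_ka_i/a_j,&j\le i,\\ t_k,&j>i.\end{cases}\tag{9}$$

### 4.2 Deblurring with a space-variant kernel

By a *blur* we mean an operator $Ku(x)=\int_0^1\kappa(x,x')u(x')\,dx'$ whose kernel is $C^\infty$, satisfies $\frac12\le\kappa\le\frac32$, and has integral one in each variable.

**Theorem 4.2.** *Assume (8), define $L_k,\Pi_k,\omega$ by (5), and let $R'>R$. There is $c>0$, depending only on $R,R',t_*$, with the following properties.*

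*i) There are a blur and a positive image $u^\dagger$ satisfying (S$_{R'}$) with $f=y$, such that every run satisfies*
$$D_k\ge c\,\Pi_k,\qquad g(u_k)\ge c\,\Pi_k/L_k\qquad(k\ge1).$$

*ii) For every sufficiently small $\delta>0$, there are a blur, a positive image $u^\dagger$ with one jump, and data $f$ satisfying (S$_{R'}$), such that every run satisfies*
$$E(u_k)\ge c\,\omega(\delta),\qquad \|u_k-u^\dagger\|_1\ge\tfrac15\|u^\dagger\|_1\ge c\qquad(k\ge0).$$
*For the same data, every minimizer $\hat u$ of $2R'g+h$ satisfies $\|\hat u-u^\dagger\|_1\le\delta$.*

*In both cases runs exist, and they all have the same images $u_k$. Each derivative of the kernel is bounded independently of $\delta$.*

*Proof:* **The operator.** Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $[\frac15,\frac35]$. Let $\phi_j$, $j\ge0$, be translated and dilated copies of one smooth symmetric unimodal bump, with $0\le\phi_j\le1$ and $\phi_j=1$ only at its center $x_j$. Take $x_0=\frac14$ and $\operatorname{supp}\phi_0\subset(\frac15,\frac3{10})$. For $j\ge1$, take disjoint supports of lengths $1/(20j^2)$ in $(\frac12,\frac35)$. The functions $\psi_j=\phi_j'/2$ satisfy
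$$\|\psi_j\|_1=1,\qquad\int\psi_j=\int\operatorname{sign}\psi_j=0,$$
and they all vanish on $J=(\frac34,1)$.

Fix $\mu>0$ with $\mu\|\psi_0\|_\infty\|\chi'\|_\infty\le\frac14$. After rescaling (also of $R,R',\delta$), we may assume that
$$t_*\ge\max\{8,2/\mu\}.\tag{10}$$
This leaves $\Pi_k$ unchanged and changes $\omega$ only by bounded factors. Note that $R>t_*$ by (8). Choose $R_1$ with $R<R_1<\min\{R',R+t_*\}$.

Let $2\le N\le\infty$. Put $b=\eta P_{N-1}/2$ if $N<\infty$, and $b=0$ otherwise. Below, $0<\eta\le\eta_0$, where $\eta_0$ is small and depends only on $R,R',t_*$. All $O(\eta)$ terms are uniform in the remaining parameters. Define
$$\chi_*=\chi+b\phi_0+R_1\sum_{j=1}^Na_j\phi_j,$$
$$Ku=\int u\,dx+\mu\,\psi_0\int\chi_*\,dDu+\sum_{j=1}^Na_j\psi_j\int\phi_j\,dDu .$$
Integration by parts gives the kernel
$$\kappa(x,x')=1-\mu\psi_0(x)\chi_*'(x')-\sum_{j=1}^Na_j\psi_j(x)\phi_j'(x').$$
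The decay of $a_j$ shows that all its derivatives are bounded uniformly in $N$ and $\eta$, and that $|\kappa-1|\le\frac14+O(\eta)$. Hence $K$ is a blur.

To $v\in L^\infty$ we attach the *coordinates* $\rho=\int v$, $\zeta=\mu\int v\psi_0$ and $w_j=\int v\psi_j$, $j\ge1$. Then $K^*v$ has the form (2), with
$$p=\zeta\chi+\zeta b\phi_0+\sum_{j=1}^Na_j(w_j+R_1\zeta)\phi_j.\tag{11}$$
Any bounded set of coordinates is realized by
$$V(\rho,\zeta,w)=4\rho\,1_J+\mu^{-1}\zeta\operatorname{sign}\psi_0+\sum_{j=1}^Nw_j\operatorname{sign}\psi_j .$$

**The data and the images.** For nonnegative numbers $\gamma_0,\gamma_1,\dots$, let $U(\gamma)$ be the pure jump function with mean $\frac12$ and jumps $\gamma_j$ at $x_j$. If $\sum\gamma_j\le\frac35$, then $U(\gamma)\ge\frac1{20}$ and $\|U(\gamma)\|=\frac12+\sum\gamma_j$.

Choose $(\gamma_j)_{j=0}^N$ with sum $\frac12$ and $\gamma_j>0$ for $j\ge1$. Take $\gamma_0=\frac14$ if $N=\infty$, and $\gamma_0=0$ otherwise. Set $f=KU(\gamma)$.

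Write $\beta_j=\chi_*(x_j)=1+O(\eta)$. For finite $i$ with $1\le i\le N$, let $U^i$ have mean $\frac12$, jumps $\gamma_j$ at $x_j$ for $1\le j<i$, and one further jump
$$c_i=\beta_i^{-1}\Big(\beta_0\gamma_0+\sum_{j\ge i}\beta_j\gamma_j\Big)$$
at $x_i$. Its total variation is $\frac12+O(\eta)$, and
$$f-KU^i=-a_i(c_i-\gamma_i)\psi_i+\sum_{j>i}a_j\gamma_j\psi_j,\qquad c_i>\gamma_i\ \text{ if }i<N.\tag{12}$$

**A run with $u_k=U^i$ on block $i<N$.** For $k$ in this block, put $\rho_k=\|U^i\|$. Define $\zeta_k,\Delta_k,M_k$ by the linear equations
$$\Delta_k=R_1\zeta_k-R,\qquad M_k=m_k+a_i\Delta_k,\qquad\zeta_k+M_k=\rho_k.\tag{13}$$
Both $\rho_k$ and $\zeta_k=(\rho_k-m_k+a_iR)/(1+a_iR_1)$ equal $1+O(\eta)$. For small $\eta_0$ we therefore have
$$\tfrac12<\rho_k,\zeta_k<2,\qquad0<\Delta_k<t_*.\tag{14}$$
Set
$$w_{k,j}=M_k/a_j-R_1\zeta_k\quad(j\le i),\qquad w_{k,j}=z_{k,j}-R\quad(j\ge i).$$
The two formulas agree at $j=i$. Let $V_k=V(\rho_k,\zeta_k,w_k)$ and $V_0=0$. By (11), the function associated with $V_k$ is
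$$p_k=\zeta_k\chi+\zeta_kb\phi_0+M_k\sum_{j=1}^i\phi_j+\sum_{j>i}a_j(L_k+\Delta_k)\phi_j .$$
By (9) and (14), $\zeta_kb<M_k$, and $a_j(L_k+\Delta_k)<M_k$ for $j>i$. Thus $0\le p_k\le\rho_k$, and $p_k=\rho_k$ exactly at $x_1,\dots,x_i$. Lemma 2.3 gives $K^*V_k\in\partial h(U^i)$.

Consider $s=(V_k-V_{k-1})/t_k$. By (10) and (14), $|s|<1$ on $J$ and on $\operatorname{supp}\psi_0$. By (9), $s=-\operatorname{sign}\psi_i$ on $\operatorname{supp}\psi_i$, and $s=\operatorname{sign}\psi_j$ on $\operatorname{supp}\psi_j$ for $j>i$. For $1\le j<i$, let $i'\in\{i-1,i\}$ be the block of $k-1$. Then $j\le i'$ and
$$a_j(w_{k-1,j}-w_{k,j})=a_it_k+(a_j-a_i)\Delta_k-(a_j-a_{i'})\Delta_{k-1}.\tag{15}$$
By (14), the right side lies strictly between $-a_jt_k$ and $a_jt_k$. Hence $|s|<1$ on these supports too. In view of (12), $s\in\operatorname{Sign}(f-KU^i)$, so (1) holds.

**Uniqueness.** Suppose inductively that, in an arbitrary run, $v_{k-1}$ has the coordinates of $V_{k-1}$. Lemma 2.2 gives $K^*V_k\in\partial h(u_k)$, so $Du_k$ is concentrated on $\{x_1,\dots,x_i\}$. It also gives $Ku_k=f$ wherever $|s|<1$. The equality on $J$ fixes the mean of $u_k$. The equality on $\operatorname{supp}\psi_j$ fixes the jump at $x_j$ for $1\le j<i$, and the one on $\operatorname{supp}\psi_0$ then fixes the jump at $x_i$. Thus $u_k=U^i$.

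By (12), the coordinates $w_j$ of $v_k$ are now determined for $j\ge i$. Since $U^i$ is bounded away from zero and its jumps are positive, $h$ has two-sided derivatives at $U^i$ in the directions $1$ and $1_{(x_j,1)}$, $1\le j\le i$. All subgradients agree in these directions. This determines $\rho$ and the values $p(x_j)=\zeta\beta_j+a_jw_j$ for $1\le j\le i$. The value at $x_i$ determines $\zeta$, and the others determine the remaining $w_j$. The induction is complete.

**The last steps when $N<\infty$.** For $k=k_{N-1}+1$, use (13) with $i=N$ and with $m_{k-1}$ in place of $m_k$. Put $w_{k,j}=M_k/a_j-R_1\zeta_k$ for all $j\le N$. Then $w_{k,N}=w_{k-1,N}$, and (15) holds without the term $a_it_k$. Therefore $\|s\|_\infty<1$, and $p_k=\rho_k$ exactly at $x_1,\dots,x_N$. Since $U^N=U(\gamma)$ has zero residual, the argument above gives $u_k=U^N$.

The functional $K^*V_k$ is a subgradient at every minimal norm solution of $Ku=f$. Hence $U^N$ is the only such solution. At the next step $(U^N,0)$ solves (1), so Lemma 2.2 forces zero residual. The new iterate has minimal norm and equals $U^N$. The same holds for all later steps.

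**Proof of i).** Take $N=\infty$, $\eta=\eta_0$ and $u^\dagger=U(\gamma)$. Let $v^\dagger=V(1,1,w)$ with all $w_j=-R_1$. Then (11) gives $p=\chi$, and $\|v^\dagger\|_\infty=R_1$, so (S$_{R'}$) holds. For $k$ in block $i$, (3) and (12) give
$$D_k\ge\gamma_0(\rho_k-p_k(x_0))=\frac{M_k}4\ge\frac{\eta_0P_i}4,\qquad g(u_k)\ge\frac{a_i\gamma_0}{\beta_i}\ge\frac{\eta_0P_i}{8L_k}.$$
Lemma 4.1 now yields i).

**Proof of ii).** Let $N$ be the largest index with $\eta_0P_{N-1}/\ell_{N-1}\ge\delta$. It tends to infinity as $\delta\to0$. Choose $\eta\le\eta_0$ so that $a_N=\delta$. Then
$$b=\delta\ell_{N-1}/2\ge\delta\ell_N/4 .$$
Maximality of $N$ gives $\eta_0P_N<\delta\ell_N$, and therefore
$$\omega(\delta)\le15P_N+\delta\ell_N\le4(15/\eta_0+1)\,b.\tag{16}$$

Let $u^\dagger$ have mean $\frac12$ and a single jump at $x_0$, of size $\beta_0^{-1}\sum\beta_j\gamma_j=\frac12+O(\eta)$. Then $f-y=\sum_{j=1}^Na_j\gamma_j\psi_j$. Its norm is at most $\delta$ if $\gamma_1,\dots,\gamma_{N-1}$ are small enough.

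Let $v^\dagger=V(\rho^\dagger,\zeta^\dagger,w^\dagger)$, where
$$\rho^\dagger=\|u^\dagger\|,\qquad\zeta^\dagger=\rho^\dagger/(1+b),\qquad w_j^\dagger=-R_1\zeta^\dagger .$$
The associated function $p^\dagger=\zeta^\dagger(\chi+b\phi_0)$ attains its maximum $\rho^\dagger$ only at $x_0$. Moreover, $\|v^\dagger\|_\infty\le R'$ for small $\eta_0$. Thus (S$_{R'}$) holds.

Every $u_k$ with $k\ge1$ is one of the $U^i$, and (3) gives
$$E(U^i)\ge\zeta^\dagger b\,|DU^i|(\Omega)\ge b/5 .$$
Also $E(0)=\frac12(\rho^\dagger)^2\ge b/5$. Together with (16), this proves the first estimate. Every iterate is constant on $(0,\frac12)$, while $u^\dagger$ jumps by at least $\frac25$ at $\frac14$. Hence $\|u_k-u^\dagger\|_1\ge\frac1{10}=\frac15\|u^\dagger\|_1$.

For the one-step model, first consider the limiting case $\gamma_1=\dots=\gamma_{N-1}=0$, where $f-y=\frac\delta2\psi_N$. Replace $w_N^\dagger$ by $2R'$, and call the resulting function $\hat v$. This adds at most $3R'\delta\phi_N$ to $p^\dagger$. Since $b/\delta\to\infty$, the maximum is still attained only at $x_0$ when $\delta$ is small. Moreover, $\hat v/(2R')\in\operatorname{Sign}(f-y)$, with modulus less than one on $J\cup\operatorname{supp}\psi_0$. As above, Lemmas 2.2 and 2.3 show that $u^\dagger$ is the unique minimizer of $2R'g+h$.

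Now let $\gamma_1,\dots,\gamma_{N-1}\downarrow0$, with $K$ fixed. Both $f$ and $u^\dagger$ converge in $L^1$. The one-step minimizers are bounded in $BV$, so by compactness and lower semicontinuity they converge in $L^1$ to the unique minimizer of the limiting problem. Sufficiently small positive $\gamma_j$ therefore give $\|\hat u-u^\dagger\|_1\le\delta$. □

### 4.3 Deblurring with a convolution kernel

The image restoration models of [9] use convolutions. Translation invariance does not improve the exponent that can be guaranteed for all runs.

**Theorem 4.3.** *Let $t_k=t$ for all $k$. For every sufficiently small $\delta>0$, there are a blur $Ku(x)=\int_0^1\kappa(x-x')u(x')\,dx'$ with $1$-periodic $\kappa$, a positive step function $u^\dagger$ and data $f$ satisfying (S$_{3t}$), and a run such that*
$$\inf_{k\ge0}E(u_k)\ge\sqrt\delta\,\exp\big(-C\sqrt{\log(1/\delta)}\,\big).$$
*The constant $C$ depends only on $t$.*

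*Proof:* We keep the notation of Section 4.1, but not that of the preceding proof. Let $r$ be a large multiple of $4$. We construct the example for a convenient value of $t$ and rescale at the end.

**Two vectors of almost equal norm.** Put $Q_1=2^{r+2}$ and $w(n)=\cos(2\pi n/Q_1)$. Define signs by the Prouhet–Thue–Morse product
$$\prod_{j=0}^{r-1}\big(Z^{2^j}-Z^{-2^j}\big)=\sum_{n\text{ odd},\ |n|<2^r}\sigma(n)Z^n .$$
Extend them to $\mathbb Z_{Q_1}$ by $\sigma(n+Q_1/2)=-\sigma(n)$ for odd $n$, and by $\sigma(n)=(-1)^{n/2}$ for even $n$. Then $\sigma$ is even, has sum zero, and satisfies $\sigma(0)=\sigma(Q_1/2)=1$. The even indices contribute nothing to $\langle\sigma,w\rangle$. Evaluating the product at $Z=e^{2\pi\mathrm i/Q_1}$ gives
$$b:=\langle\sigma,w\rangle=2\prod_{j=2}^{r+1}2\sin(\pi2^{-j})=2^{-r^2/2+O(r)}.$$
In particular, $\|\sigma\pm w\|_{\ell^1}=Q_1\pm b$.

Let $\Gamma$ be the orthogonal projection whose null space is spanned by $w$ and $\sin(2\pi\,\cdot/Q_1)$. Then $\Gamma\sigma=\sigma-(2b/Q_1)w$ has the same signs as $\sigma$.

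**Weak measurements.** Apply Section 4.1 with $R=2t$ and $\eta=\frac1{100}$. The blocks and the numbers $P_i$ do not depend on $t$. Here $\vartheta_i\le\frac12$ and $\Pi_k=1/(k+1)$. Lemma 4.1 and the inequality $1-\vartheta\le(1+\vartheta)^{-1}$ give
$$\frac{t}{15\ell_i}\le P_i\le\frac{2t}{\ell_i}.$$
Let $N$ be the largest index with $\eta P_{N-1}\ge2b$. Then $\eta P_{N-1}<4b$, and it follows that
$$a_N\le Cb^2/t,\qquad N=O(r^6),\qquad\sum_ja_j\le C/t .$$

Let $n_0=\lceil\log_2N\rceil$, and let $Q_2$ be the product of the first $2n_0$ primes greater than $3$. Choose distinct products $d_1,\dots,d_N$ of $n_0$ of these primes. None of them divides another. Let $Q_3$ be the least power of $3$ with $Q_3\ge N$. By Bertrand's postulate, $\log Q_2=O(n_0^2)$, so $Q:=Q_1Q_2Q_3=2^{O(r)}$. We identify $\mathbb Z_Q$ with $\mathbb Z_{Q_1}\times\mathbb Z_{Q_2}\times\mathbb Z_{Q_3}$, and write $e_j$ for coordinate vectors.

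On $\mathbb Z_{Q_2}$, let $\psi_j$ be $\sin(2\pi\,\cdot/d_j)$ normalized in $\ell^1$, and let $S_j$ be convolution with $\psi_j$. Let $\pi_j$ be the uniform probability vector on the multiples of $d_j$. Then
$$S_j\pi_j=\psi_j,\qquad S_j^T\operatorname{sign}\psi_j=\cos(2\pi\,\cdot/d_j),\qquad\sum\operatorname{sign}\psi_j=0 .$$
For $i\ne j$, both $S_j$ and $S_j^T$ annihilate all $d_i$-periodic vectors, because $d_j\nmid d_i$. These include the constants, $\pi_i$ and $\operatorname{sign}\psi_i$.

Let $\mathrm{Av}$ denote averaging over $\mathbb Z_{Q_2}\times\mathbb Z_{Q_3}$. Define two convolution matrices on $\mathbb Z_Q$ by
$$A=\mu\,\Gamma\otimes\mathrm{Av},\qquad B=\mathrm{Id}\otimes\Big(\sum_{j=1}^Na_jS_j\Big)\otimes\mathrm{Id}.$$
Here $\mu=c_0Q^{-2}$ with a small absolute constant $c_0$, and we take $t=2/(5\mu)$. All entries of $A$ and $B$ are $O(\mu)$.

**The kernel.** Let $\varphi\ge0$ be a smooth even bump of integral one, supported in $I=[-\frac1{16Q},\frac1{16Q}]$, with $|\varphi'|\le CQ^2$. Work modulo one and put
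$$F(x)=\sum_{n\in\mathbb Z_Q}\Big[A_{n0}\,\varphi\big(x-\tfrac nQ\big)+B_{n0}\,\varphi\big(x-\tfrac nQ-\tfrac1{4Q}\big)\Big],\qquad\kappa=1+F'.$$
For small $c_0$, this defines a blur.

Let $x_n=(n+\frac14)/Q$, $x_n'=x_n+\frac1{4Q}$ and $x_n''=x_n+\frac1{2Q}$. For a vector $c$ with sum zero, let $U(c)$ be the step function with mean one and jumps $c_n$ at $x_n$. Then
$$KU(c)=1+\sum_n(Ac)_n\varphi(\cdot-x_n)+\sum_n(Bc)_n\varphi(\cdot-x_n').\tag{17}$$

Given $\rho\in\mathbb R$, $\alpha\in\mathbb R^{Q_1}$ and $z\in\mathbb R^N$, let $\bar\alpha$ be the mean of $\alpha$. Define $V(\rho,\alpha,z)$ to be

- $\mu^{-1}(\alpha\otimes1\otimes1)_n$ on $x_n+I$,
- $\big(\sum_jz_j\,e_0\otimes\operatorname{sign}\psi_j\otimes e_j\big)_n$ on $x_n'+I$,
- the constant $\gamma=8\rho-\bar\alpha/\mu$ on $x_n''+I$,

and zero elsewhere. Its integral is $\rho$.

Put $p(x')=\int V(x)F(x-x')\,dx$ and $\phi=\varphi*1_I$. The matrix $A^T$ annihilates the second vector in the list, and $B^T$ annihilates the first and third. Consequently,
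$$p=\sum_np_n\phi(\cdot-x_n)+\mu\gamma\sum_n\phi(\cdot-x_n''),$$
where
$$(p_n)_n=\Gamma\alpha\otimes1\otimes1+\sum_ja_jz_j\,e_0\otimes\cos(2\pi\,\cdot/d_j)\otimes e_j .\tag{18}$$
These translates of $\phi$ have disjoint supports, and $0\le\phi\le\phi(0)=1$. Also $p(0)=p(1)=0$, so $K^*V$ has the form (2).

In every use below, $1\le\rho\le1.02$ and $|\bar\alpha|\le0.02$. Hence $\mu|\gamma|\le\frac15$, that is, $|\gamma|\le t/2$. The increments of $\gamma$ are therefore at most $t$ in modulus, and the conditions on $p$ in Lemma 2.3 need only be checked for the numbers $p_n$.

**The data.** Let $\epsilon=1/(100Q_1)$, and let $\mathbf u$ be the uniform probability vector on $\mathbb Z_{Q_2}\times\mathbb Z_{Q_3}$. Put
$$c^\dagger=\epsilon(\sigma-w)\otimes\mathbf u,\qquad c^i=\epsilon\big[(\sigma+w-2e_0)\otimes\mathbf u+2e_0\otimes\pi_i\otimes e_i\big].$$
The images $u^\dagger=U(c^\dagger)$ and $U(c^i)$ are positive. Their norms are $\rho^\dagger=1.01-\epsilon b$ and $\rho^+=1.01+\epsilon b$, respectively. Furthermore,
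$$Ac^i=Ac^\dagger=\mu\epsilon\,\Gamma\sigma\otimes\mathbf u,\qquad Bc^\dagger=0,\qquad Bc^i=2\epsilon a_i\,e_0\otimes\psi_i\otimes e_i .\tag{19}$$
Take $f=KU(c^N)$, so that $\|f-y\|_1=2\epsilon a_N$.

The vector $\sigma-be_0$ is fixed by $\Gamma$, and $c^\dagger$ vanishes where the first index is zero. By (18) and Lemma 2.3,
$$v^\dagger=V\big(\rho^\dagger,\rho^\dagger(\sigma-be_0),0\big)$$
is a source element. Its norm is at most $\rho^\dagger/\mu<3t$.

**The run.** For $k=1,2$, take $u_k=1$ and $v_k=V(1,\frac{2k}5\sigma,z)$ with all $z_j=kt$. Then
$$|p_n|\le\tfrac45(1+2b/Q_1)+\eta<1 .$$
By (17) and (19), the increments divided by $t$ belong to $\operatorname{Sign}(f-1)$. Thus (1) holds.

For $k$ in block $i<N$, take $u_{k+2}=U(c^i)$ and $v_{k+2}=V(\rho^+,\alpha_k,(z_{k,j})_j)$, where
$$\alpha_k=\rho^+\sigma-m_ke_0-(m_k-\rho^+b)\,e_{Q_1/2}.$$
This vector is even and orthogonal to $w$, so $\Gamma\alpha_k=\alpha_k$. We have $\rho^+b\le m_k\le\eta$. Hence (9) and (18) give $|p_n|\le\rho^+$, with $p_n=\rho^+\operatorname{sign}c_n^i$ on the support of $c^i$. Here we used that $c^i$ vanishes where the first index is $Q_1/2$. It follows that $K^*v_{k+2}\in\partial h(U(c^i))$.

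The increments of $\alpha$, including the one from $\frac45\sigma$, are at most $\frac25=\mu t$ in modulus. By (19), the residual consists only of a positive multiple of the $N$-th weak pattern and a negative multiple of the $i$-th. By (9), the increments of $z_N$ and $z_i$ are $t$ and $-t$, and all others have modulus at most $t$. Again (1) holds.

At $k=k_{N-1}$ we have $a_Nz_{k,N}=m_k$, so $K^*v_{k+2}$ is also a subgradient at $U(c^N)$. From then on, take this image and $s=0$.

**The error.** Since $v^\dagger$ vanishes on the support of $KU(c^i)-y$,
$$E(U(c^i))=\tfrac12\big((\rho^+)^2-(\rho^\dagger)^2\big)\ge2\epsilon b .$$
By (3), the same lower bound holds for $E(0)$ and $E(1)$ when $r$ is large.

Rescaling to the prescribed $t$ changes these quantities by factors $2^{O(r)}$. The noise is then at most $2^{-r^2+Cr}$, and every error is at least $2^{-r^2/2-Cr}$. Choose $r=\sqrt{\log_2(1/\delta)}+O(1)$ so that the first bound is at most $\delta$. □

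**Remark 4.4.** Theorem 4.3 uses the freedom in choosing $s_k$ where the residual vanishes. It excludes a better exponent valid for all runs, but it does not assert that every run is slow. Theorem 4.2 has no such restriction.

## 5 Convergence rates and finite termination

We first characterize the parameter sequences that preserve exact recovery.

**Corollary 5.1.** *Let $\inf_kt_k>0$. The following are equivalent:*

*i) For every problem with exact data satisfying the source condition, every run reaches a solution in finitely many steps.*

*ii) $\sup_k\,(t_k-t_1-\dots-t_{k-1})=\infty$.*

*The equivalence remains true if i) is restricted to blurs on $BV(0,1)$.*

*Proof:* If ii) holds, Proposition 3.1 i) applies for every $R$. Otherwise (8) holds for large $R$, and Theorem 4.2 i) gives a residual that never vanishes. □

Now let $t_k=tq^{k-1}$ with $q\ge1$. The choice in [9] is $q=1$, and the parameter sequence of [7] corresponds to $q=2$. Condition ii) holds exactly when $q>2$.

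**Corollary 5.2.** *Fix $R>t$ and $\tau>1$. Take suprema over all blurs on $BV(0,1)$, all images and data satisfying (S$_R$), and all runs. For $1\le q\le2$, both $\sup E(u_{k_*})$ and $\sup\inf_kE(u_k)$ have the order in Table 1 as $\delta\to0$. For $q>2$, both are $O(\delta)$.*

Table 1: WORST-CASE BREGMAN ERROR

| Parameters | Error | Finite termination for exact data |
|---|---|---|
| $q=1$ | $\sqrt\delta$ | can fail |
| $1<q<2$ | $\delta^{\nu}$, with $\nu=\dfrac{\log(1/(2-q))}{\log(q/(2-q))}$ | can fail |
| $q=2$ | $\delta\,2^{\sqrt{2\log_2(1/\delta)}}$ | can fail |
| $q>2$ | $O(\delta)$ | always |

*Proof:* Condition (8) holds for $q\le2$. We compute $\omega$ in each case.

For $q=1$, the product in (5) telescopes:
$$\Pi_k=\frac{R-t}{R+(k-1)t}.$$
Thus $\omega(\delta)\asymp\sqrt\delta$.

For $1<q<2$, we have $t_k/L_{k-1}=q-1+O(q^{-k})$. Hence $\Pi_k\asymp(2-q)^k$ and $L_k\asymp q^k$, which gives $\omega(\delta)\asymp\delta^\nu$.

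For $q=2$, the $j$-th factor is $(R-t)/(R-t+2^{j-1}t)$, so $\log_2\Pi_k=-k^2/2+O(k)$. The two terms in $\omega$ cross at $k=\sqrt{2\log_2(1/\delta)}+O(1)$, which gives the third entry.

For $q>2$, the product eventually vanishes, so $\omega(\delta)=O(\delta)$.

A blur has norm at most one from $BV$ to $L^1$, so $\|u^\dagger\|=\|K^*v^\dagger\|\le R$. Proposition 3.1 therefore gives uniform upper bounds. The orders just computed do not depend on $R>t$. The lower bounds follow from Theorem 4.2 ii), applied with $((t+R)/2,R)$ in place of $(R,R')$. □

**Remark 5.3.** For a constant parameter, we also learn how far the source condition improves estimates (16) and (18) of [9]. Residuals are nonincreasing, as one sees by comparing $u_k$ with $u_{k-1}$ in the $k$-th minimization. Summing (6) from $\lfloor k/2\rfloor+1$ to $k$ then gives $g(u_k)=O(k^{-2})$ for exact data. Proposition 3.1 ii) gives $k_*=O(\delta^{-1/2})$. The single problem of Theorem 4.2 i), with $f=y$, attains both orders. For that fixed operator and image, $D_{k_*}\asymp\sqrt\delta$.

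## 6 Conclusion

Under the standard source condition, the dual norm iteration with $L^1$ fidelity, exact steps and a constant weight $t<R$ has worst-case Bregman error of order $\sqrt\delta$. The one-step model with weight at least $R$ has error $O(\delta)$. No stopping rule closes this gap. Geometric growth of the weights closes it precisely when the ratio exceeds two.

These are worst-case results for deterministic noise, and they do not conflict with the favorable experiments in [9]. We have not determined the rates for random Laplace noise or for a prescribed kernel such as the Gaussian. It also remains open whether the convolution example can be made slow for every choice of subgradients.
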